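# Dimension-Free Regret for Gaussian Process Bandit Optimization of Sorted Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Masrani, Brekelmans, Osborne and Wood select the $d$ integration points of the Thermodynamic Variational Objective with a time-varying Gaussian process bandit whose kernel sorts its input. Their regret bound is exponential in $d$, and later refinements treat $d$ as fixed. We show that sorting removes the dimension from the bound. Let $T$ be the horizon, $\ell$ the lengthscale, $\omega$ the forgetting rate, and $n=\min\{T,\lfloor\omega^{-2/3}\rfloor\}$. For large $n$ and all $d\le c\,\ell^2\log^3 n$, Thompson sampling has expected regret at most $(\log n)^a(\sqrt T+T\omega^{1/3})$, where $a$ is an absolute constant. For $d^{-1/2}\le\ell\le d^{1/2}$, no policy improves on this by more than a fixed power of $\log n$.

## 1 Introduction

The Thermodynamic Variational Objective (TVO) bounds the log evidence of a latent variable model by a Riemann sum [2]. Its quality depends on the schedule of points used in that sum. Nguyen et al. [1] adapt the schedule during training with a Gaussian process (GP) bandit, combining the temporal model of Bogunovic et al. [3] with a squared exponential kernel on sorted vectors.

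Their Theorem 1 gives regret $\tilde O(\sqrt T+T\omega^{1/5})$. The hidden factor contains a logarithm raised to the power $(d+1)/2$, and the proof does not use the sorting. The best drift exponent we know of for this model is the $1/4$ of Mandl and Kekkonen [4]. Their bound is also expressed through the maximum information gain, with $d$ fixed.

Our main contribution is a bound that is uniform in the dimension and has the optimal powers of $T$ and $\omega$. The reason is geometric. Sorted schedules form a simplex of monotone functions, and a GP on this simplex usually attains its maximum on a face of small dimension. We deduce that the near-optimal schedules visited by the algorithm have polylogarithmic effective dimension.

We recall the TVO in §2 and the bandit problem in §3. The algorithm and its guarantees are in §4, and the proofs are in the appendices.

## 2 Schedules for the Thermodynamic Variational Objective

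For a model $p(\mathbf x,\mathbf z)$ and an approximate posterior $q(\mathbf z|\mathbf x)$, let $\pi_b\propto q^{1-b}p^{b}$. Then
$$\log p(\mathbf x)=\int_0^1\mathbb E_{\pi_b}[\log (p/q)]\,db .$$
The TVO is the left Riemann sum over the partition determined by $0$, $1$ and $d$ free points $\beta\in[0,1]^d$. Reordering the points does not change the sum, and a repeated point adds a term of zero width.

## 3 From Schedule Selection to Regret

In round $t=1,\dots,T$ the learner picks $\beta_t\in[0,1]^d$ and observes $y_t=f_t(\beta_t)+\epsilon_t$. The noise is independent $N(0,\sigma^2)$ with $\sigma>0$. In [1], a round consists of $w$ training epochs and $f_t$ is the resulting gain in log evidence, so our $T$ is their $T/w$. The regret is
$$R_T=\sum_{t=1}^T\big(\max f_t-f_t(\beta_t)\big).$$
As in Theorem 1 of [1], the rewards are drawn from a known GP prior. All our results concern this model.

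## 4 Minimizing Regret Uniformly in the Dimension

### 4.1 Time-varying Gaussian Processes and Thompson Sampling

Let $\Phi$ sort a vector in increasing order. The prior of [1] is centered, with covariance
$$\mathbb E f_t(\beta)f_{t'}(\beta')=(1-\omega)^{|t-t'|/2}\exp\Big(-\frac{\|\Phi(\beta)-\Phi(\beta')\|^2}{2\ell^2}\Big),\qquad \omega\in[0,1].$$
We keep this prior and replace the upper confidence bound rule by posterior sampling [5], which has no exploration parameter.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Draw $\tilde f_t$ from the posterior of $f_t$ given $(\beta_s,y_s)_{s<t}$.
> 2. Play a maximizer $\beta_t$ of $\tilde f_t$ and observe $y_t$.

### 4.2 Sorted Schedules as Monotone Functions

Put $L=\sqrt d/\ell$, and identify $\beta$ with the step function
$$x(s)=L\,\Phi(\beta)_{\lceil sd\rceil},\qquad s\in(0,1].$$
These functions form a $d$-dimensional simplex $D\subset L^2(0,1]$. On $D$ the spatial kernel is $k(x,x')=e^{-\|x-x'\|^2/2}$.

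Extend $x$ by $0$ on $s\le0$ and by $L$ on $s>1$. Its jump sizes, divided by $L$, are then its barycentric coordinates. A point in the relative interior of a $j$-dimensional face therefore has $j+1$ jumps, and its schedule has $j$ distinct points in $(0,1)$.

### 4.3 Convergence Analysis

Let $n=\min\{T,\lfloor\omega^{-2/3}\rfloor\}$, with $n=T$ if $\omega=0$.

**Theorem 1.** *There are an absolute constant $a$ and a constant $C_0$ depending only on $\sigma$ with the following property. For all $d,\ell,\omega,T$ such that*
$$\log n\ \ge\ C_0\big(1+(d/\ell^2)^{1/3}\big),\tag{$\star$}$$
*Algorithm 1 satisfies*
$$\mathbb E R_T\le(\log n)^a\big(\sqrt T+T\omega^{1/3}\big).$$

For a fixed lengthscale, $(\star)$ allows $d$ of order $\log^3n$. By comparison, $(\log n)^{d+1}$ exceeds $n$ as soon as $d\ge\log n/\log\log n$. If the kernel uses the mean squared difference of coordinates, so that $\ell=\ell_0\sqrt d$, then neither the hypothesis nor the conclusion involves $d$.

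Over long horizons the same rate holds with high probability.

**Corollary 1.** *Assume $(\star)$ and $\omega>0$, and let Algorithm 1 discard its data every $n$ rounds. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T\le(\log n)^a\big(\sqrt T+T\omega^{1/3}\big)+16\,\omega^{-1}\log n\,\log(1/\delta).$$

The rate is optimal, again uniformly in $d$.

**Theorem 2.** *Assume $(\star)$ and $d^{-1/2}\le\ell\le d^{1/2}$. Every policy satisfies*
$$\mathbb ER_T\ge(\log n)^{-14}\big(\sqrt T+T\omega^{1/3}\big).$$

The bounds in [1, 3, 4] are at least of order $\sqrt{T\gamma_T}$. Here $\gamma_T=\max\frac12\log\det(I+\sigma^{-2}\mathbf K)$, where $\mathbf K$ is the covariance matrix of $(f_t(\beta_t))_{t\le T}$ and the maximum is over fixed designs. Up to its constant, $(\star)$ covers the whole range in which such bounds can give small average regret.

**Proposition 1.** *If $\ell\ge1/d$ and $(d/\ell^2)^{1/3}\ge C\log(2n)$ for a sufficiently large absolute $C$, then $\gamma_T\ge T/(2\sigma^2+4)$.*

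The upper bounds compare as follows.

| Result | Drift term | Power of the logarithm |
|---|---|---|
| Bogunovic et al. [3] | $T\omega^{1/6}$ | linear in $d$ |
| Nguyen et al. [1], Imamura et al. [6] | $T\omega^{1/5}$ | linear in $d$ |
| Mandl and Kekkonen [4] | $T\omega^{1/4}$ | linear in $d$ |
| Theorem 1 | $T\omega^{1/3}$ | absolute, with no prefactor in $d$ |

Earlier lower bounds are in [3, 7]. For $\omega=0$, localization near the maximizer gives $\tilde O(\sqrt T)$ regret in fixed dimension, with constants that depend on $d$ [8–11]. In that case those results have much smaller logarithmic factors than ours. We borrow their idea of localization, and the observation in [11] that the common level of nearby rewards should be treated separately. Gains from group-averaged invariant kernels are studied in [12].

The central new step is Lemma 4. It transfers sparsity of the exact maximizer to the whole near-optimal set, by shifting the GP along functions that vanish on faces of $D$.

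## 5 Conclusion

For the sorted squared exponential prior of [1], the dimension affects the optimal regret only through $(\star)$ and fixed powers of a logarithm. Algorithm 1 also selects the size of the partition. By Lemma 1 below, each schedule it plays has $j$ distinct interior points with probability at most $(5L)^j/j!$.

The constants $a$ and $C_0$ are large, and we have not optimized them. We do not treat other kernels or the upper confidence bound rule. Proposition 1 limits information-gain bounds only, and we leave open whether some policy attains our rate under a weaker condition than $(\star)$.

## References

1. V. Nguyen, V. Masrani, R. Brekelmans, M. Osborne, F. Wood. Gaussian process bandit optimization of the thermodynamic variational objective. NeurIPS, 2020.
2. V. Masrani, T. A. Le, F. Wood. The thermodynamic variational objective. NeurIPS, 2019.
3. I. Bogunovic, J. Scarlett, V. Cevher. Time-varying Gaussian process bandit optimization. AISTATS, 2016.
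4. M. Mandl, H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863.
5. D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Math. Oper. Res., 2014.
6. H. Imamura et al. Time-varying Gaussian process bandit optimization with non-constant evaluation time. arXiv:2003.04691.
7. A. Bardou, P. Thiran. Asymptotic performance of time-varying Bayesian optimization. arXiv:2505.13012.
8. J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
9. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
10. S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
11. Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.
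12. T. Brown, A. Cioba, I. Bogunovic. Sample-efficient Bayesian optimisation using known invariances. arXiv:2410.16972.
13. R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.
14. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
15. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
16. F. Gao, R. Vitale. Intrinsic volumes of the Brownian motion body. Discrete Comput. Geom., 2001.
17. H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
18. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.
19. S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221.
20. J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for supremum of Gaussian field. arXiv:1311.5592.
21. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
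22. S. Min, D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.

## A Notation and Properties of the Kernel

Constants $C,c>0$ depend at most on $\sigma$, and exponents written $O(1)$ are absolute. Put $\Lambda=\log n$. Under $(\star)$ we have $L\le\Lambda^{3/2}$, and increasing $C_0$ makes $n$ as large as needed. We use this without further comment. All selections are made measurably. The standard Gaussian inequalities we use are in [13, 14].

Let $f\sim GP(0,k)$ on $D$, and define
$$W=\mathbb E\max f,\qquad \operatorname{osc}f=\max f-\min f,\qquad S_u(f)=\{x\in D:f(x)\ge\max f-u\}.$$
Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$ on all of $L^2(0,1]$, and let $\phi(x)=k(x,\cdot)$. Then $\|\phi(x)-\phi(x')\|\le\min\{\sqrt2,\|x-x'\|\}$. For $S\subset D$, let $\operatorname{rk}(S,\varepsilon)$ be the least dimension of a subspace of $\mathcal H$ that is within $\varepsilon$ of every point of $\phi(S)$.

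**Features.** Fix a center $x_0$ and an orthonormal basis of $L^2(0,1]$, and let $z_i$ be the coordinates of $z=x-x_0$. The functions $e^{-\|z\|^2/2}z^\alpha/\sqrt{\alpha!}$, indexed by finitely supported multi-indices $\alpha$, form an orthonormal basis of $\mathcal H$. Their squares are the probabilities of a vector $\Pi$ of independent Poisson variables with means $z_i^2$. If $\mathcal H_{\mathcal A}$ is the span of those with $\alpha\in\mathcal A$, then
$$\operatorname{dist}(\phi(x),\mathcal H_{\mathcal A})^2=\Pr(\Pi\notin\mathcal A).\tag{1}$$
The same basis shows that, for a continuous affine function $\lambda$,
$$\|\lambda\,k(\cdot,x_0)\|_{\mathcal H}^2=\lambda(x_0)^2+\|\nabla\lambda\|^2.\tag{2}$$

**Entropy.** The monotone functions from $[0,1]$ to $[0,1]$ have $L^2$ metric entropy at most $C/r$ at scale $r$ [15, Theorem 2.7.5]. Hence $D$ has an $r$-net of size at most $e^{CL/r}$. Dudley's inequality gives
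$$W\le C\sqrt L,\qquad \mathbb E\sup_{\|x-x'\|\le r}|Z(x)-Z(x')|\le C\sqrt{Lr}\tag{3}$$
for every centered Gaussian process $Z$ on $D$ whose increments have standard deviation at most $\|x-x'\|$. Under $(\star)$, the Borell–TIS inequality then gives
$$2W\le\Lambda/2,\qquad \Pr(\operatorname{osc}f>\Lambda)\le n^{-10},\qquad \mathbb Ee^{2\operatorname{osc}f/\Lambda}\le C.\tag{4}$$

## B The Geometry of Near-Optimal Schedules

### B.1 The maximizer has few jumps

**Lemma 1.** *The maximizer $x^*$ of $f$ has exactly $j+1$ jumps with probability at most $(5L)^j/j!$.*

*Proof.* Let $j\ge1$. If $x^*$ lies in the relative interior of a $j$-face $F$, then $\nabla f(x^*)$ lies in the normal cone of $F$. At a fixed point, the gradient is standard Gaussian and independent of the Hessian. The Kac–Rice formula [13, Chapter 11] therefore bounds the probability by
$$(2\pi)^{-j/2}\,\mathbb E|\det H_j|\,\sum_F\operatorname{vol}_j(F)\,\gamma(F).$$
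Here $\gamma(F)$ is the external angle and $H_j$ is the Hessian along $j$ orthonormal directions.

Each column of $H_j$ has independent centered entries of variance at most $3$. The Hadamard and Hölder inequalities give
$$\mathbb E|\det H_j|\le3^{j/2}\big(j(j+2)\cdots(3j-2)\big)^{1/2}\le(6j)^{j/2}.$$
The sum over $F$ is the $j$th intrinsic volume of $D$. By the formula of Gao and Vitale [16], it equals
$$\frac{\ell^{-j}}{j!}\sum_{\substack{l_1,\dots,l_j\ge1\\ l_1+\dots+l_j\le d}}(l_1\cdots l_j)^{-1/2}\ \le\ \frac{L^j\pi^{j/2}}{j!\,\Gamma(j/2+1)},$$
where we bounded the sum by a Dirichlet integral. Now use $\Gamma(j/2+1)\ge(j/2e)^{j/2}$ and $\sqrt{6e}<5$. ∎

Let $K=\lceil\Lambda^2\rceil$, and let $D_K$ consist of the points with at most $K$ jumps. Under $(\star)$, Lemma 1 implies
$$\Pr(x^*\notin D_K)\le n^{-10},\qquad \mathbb E[\text{number of jumps of }x^*]\le2K.\tag{5}$$

### B.2 The rank of the whole simplex

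**Lemma 2.** *Let $p=\lceil L^{2/3}\rceil$. For $0<\varepsilon\le1$, $\operatorname{rk}(D,\varepsilon)\le e^{Cp}\varepsilon^{-8}$.*

*Proof.* Let $o_i$ be the oscillation of $x$ on $((i-1)/p,i/p]$, and put $m_i=\lfloor po_i/L\rfloor+1$. Since $\sum m_i\le2p$, at most $4^p$ sequences $(m_i)$ occur. Classify $x$ by this sequence and by its nearest point in a $\sqrt p$-net. As $L\le p^{3/2}$, there are at most $e^{Cp}$ classes. It suffices to treat one class, and we fix a member $x_0$ of it.

Cut the $i$th interval into $2^jm_i$ equal parts, and let $V_j$ be the resulting space of step functions. These spaces are nested, their union is dense, and $\dim V_j\le2p2^j$. For $x$ in the class, monotonicity gives
$$\operatorname{dist}(x,V_j)^2\le\sum_i\frac{o_i^2}{p2^jm_i}\le\frac{L^2}{p^32^j}\sum_im_i\le2p2^{-j}.$$

Choose an orthonormal basis adapted to $(V_j)$, and give weight $w_i=4^{j+1}$ to each vector introduced at level $j$. The vector $z=x-x_0$ has $\|z\|^2\le4p$. Together with the last display, this shows that its level-$j$ component has squared norm at most $16p2^{-j}$. Therefore
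$$\sum_iw_i^{-1}\le p,\qquad\sum_iz_i^2w_i^{1/4}\le Cp.$$
The set $\mathcal A=\{\alpha:w^\alpha\le B\}$ has size at most $B\prod_i(1-w_i^{-1})^{-1}\le Be^{2p}$. By Markov's inequality,
$$\Pr(\Pi\notin\mathcal A)\le B^{-1/4}\exp\Big(\sum_iz_i^2(w_i^{1/4}-1)\Big)\le B^{-1/4}e^{Cp}.$$
Take $B=e^{4Cp}\varepsilon^{-8}$ and apply (1). ∎

### B.3 Near-maximizers are unlikely to spread in many directions

The case $m=1$ of the next lemma is a diameter bound. Such bounds, and their relation to approximate subdifferentials, are studied by Ota [17]. Multiple near-ties in Gaussian vectors are studied in [18].

**Lemma 3.** *Let $m\ge1$ and $u,b>0$. With probability at least $1-(Cm^6Wu/b^2)^m$, the set $\phi(S_u(f))$ is within $b$ of an affine subspace of dimension at most $m-1$.*

*Proof.* Let $P$ be the probability of failure. On failure, choose $x_0,\dots,x_m\in S_u(f)$ so that the simplex with vertices $\phi(x_i)$ has maximal volume. Each of its heights exceeds $b$, since otherwise replacing that vertex would increase the volume. Its inradius is thus at least $b/(m+1)$.

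Let $\mathbf g=(g_1,\dots,g_m)$ consist of further independent copies of $f$. For $\theta\in\mathbb R^m$, put
$$f_\theta=f+\langle\theta,\mathbf g\rangle,\qquad h(\theta)=\max f_\theta,\qquad \varrho=b/(6m^{5/2}).$$
Let $\Theta$ be the set of $\theta$ in the unit ball for which $\operatorname{conv}\mathbf g(S_{2u}(f_\theta))$ contains a ball of radius $\varrho$. We estimate its volume from both sides.

*Lower estimate.* Fix $|\theta|\le1$. The process $\tilde f=f_\theta/\sqrt{1+|\theta|^2}$ has the law of $f$, and $S_u(\tilde f)\subset S_{2u}(f_\theta)$. With probability $P$ it provides a simplex as above.

Given $f_\theta$, the covariance of $\mathbf g$ is
$$\big(I-\theta\theta^\top/(1+|\theta|^2)\big)\otimes k\ \succeq\ \tfrac12I\otimes k.$$
In orthonormal coordinates, the linear part of the affine map $\phi(x_i)\mapsto\mathbf g(x_i)$ is therefore distributed as $A=A_0+Z/\sqrt2$. Here $Z$ is an $m\times m$ standard Gaussian matrix independent of $A_0$.

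Each row of $A$ is within $1/(3m)$ of the span of the others with probability at most $2/(3m\sqrt\pi)$. So with probability at least $1/2$, all columns of $A^{-1}$ have norm at most $3m$, and $\|A^{-1}\|\le3m^{3/2}$. The image of the simplex then contains a ball of radius $\varrho$. Hence $\Pr(\theta\in\Theta)\ge P/2$. The unit ball has volume at least $m^{-m/2}$, so
$$\mathbb E\operatorname{vol}\Theta\ge m^{-m/2}P/2.$$

*Upper estimate.* Let $\theta\in\Theta$, and let $z_\theta$ be the center of its ball. For all $v$,
$$h(\theta+v)\ge h(\theta)-2u+\langle z_\theta,v\rangle+\varrho|v|.$$
If $|y-z_\theta|<\varrho/2$, it follows that $h-\langle y,\cdot\rangle$ attains its minimum, and does so only at distance less than $R=4u/\varrho$ from $\theta$.

Take a maximal subset of $\Theta$ with mutual distances at least $2R$. The corresponding open balls $B(z_\theta,\varrho/2)$ are then disjoint. They lie in the box $\prod_i[\min g_i,\max g_i]$, whose expected volume is $(2W)^m$. The balls $B(\theta,2R)$ cover $\Theta$, so
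$$\mathbb E\operatorname{vol}\Theta\le(4R/\varrho)^m(2W)^m=(32Wu/\varrho^2)^m.$$
Comparing the two estimates proves the lemma. ∎

Write $\Delta_u=\operatorname{diam}\phi(S_u(f))\le\sqrt2$. The case $m=1$ gives $\Pr(\Delta_u^2>s)\le CWu/s$. Integrating, we obtain under $(\star)$
$$\mathbb E\Delta_u^2\le C\Lambda^2u\qquad(u\ge1/n).\tag{6}$$

### B.4 The rank of the near-optimal set

**Lemma 4.** *Assume $(\star)$, and let $\eta=\Lambda^{-3}$. For $1/n\le u\le n^{-1/40}$,*
$$\mathbb E\sqrt{\min\{n,\ \operatorname{rk}(S_u(f)\cap D_K,\eta u)\}}\le\Lambda^{O(1)}.$$

*Proof.* **Step 1: a function of small norm that is large on $S_u(f)$.** As in [19, 20], write $f=\sqrt{1-\tau^2}f'+\tau g$ with independent copies $f',g$. Take $\tau=\Lambda^{-11}$ and $v=\Lambda^{-9}$. If $\operatorname{osc}g\le\Lambda$, then $S_u(f)\subset S_v(f')$.

Apply Lemma 3 to $S_v(f')$ with $m=\lceil\Lambda\rceil$ and $b=1/(2\sqrt{m+1})$. Except with probability $(C/\Lambda)^m\le1/n$, the set $\phi(S_v(f'))$ is within $b$ of a linear subspace of dimension at most $m$.

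In that case $S_v(f')$ cannot contain $m+1$ points whose pairwise kernel values are below $1/(2m)$. Their Gram matrix would be at least $I/2$. Yet some combination of their features with a unit coefficient vector is orthogonal to the subspace, and so has norm at most $b\sqrt{m+1}=1/2$.

A maximal family $(x_i)$ in $S_v(f')$ with such kernel values thus has at most $m$ members. Put
$$\chi=2m\sum_ik(\cdot,x_i),$$
and put $\chi=0$ on the exceptional event. Then $\chi$ depends only on $f'$. By maximality and (4), the event $\mathcal E_1=\{\chi\ge1\text{ on }S_u(f)\}$ has probability at least $1-2/n$. By (2),
$$\|\lambda\chi\|_{\mathcal H}\le2m^2\sqrt{L^2+2}\le\Lambda^4\tag{7}$$
whenever $\lambda$ is affine, $|\lambda|\le L$ on $D$, and $\|\nabla\lambda\|\le\sqrt2$.

**Step 2: a coarse approximation of bounded dimension.** Apply Lemma 3 to $S_u(f)$ with $m=201$ and $b=u^{2/5}$. The failure probability is at most $(C\Lambda n^{-1/200})^{201}\le1/n$. On the complementary event $\mathcal E_2$, the set $\phi(S_u(f))$ is within $u^{2/5}$ of a subspace $U\subset\mathcal H$ with $\dim U\le201$.

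Let $A:\mathcal H\to L^2(0,1]$ be the adjoint of $y\mapsto\langle y,\cdot\rangle\chi$. Then $A\phi(x)=\chi(x)x$, and $\|A\|\le\Lambda^4$ by (7). With $V'=AU$, on $\mathcal E_1\cap\mathcal E_2$ we have
$$\operatorname{dist}(x,V')\le\Lambda^4u^{2/5}\qquad(x\in S_u(f)).\tag{8}$$

**Step 3: near-optimal functions vary on few intervals.** Let $J=\lceil3\log_2n\rceil$. For a half-open dyadic interval $I\subset(0,1]$ of generation less than $J$, let $I^-$ and $I^+$ be its neighbors of equal length. Using the extension from §4.2, define
$$\lambda_I(x)=|I|^{-1/2}\Big(\int_{I^+}x-\int_{I^-}x\Big).$$
This function is affine with $\|\nabla\lambda_I\|\le\sqrt2$. On $D$ it satisfies
$$|I|^{1/2}\operatorname{osc}_Ix\le\lambda_I(x)\le L,$$
and it vanishes unless $x$ jumps in $I^-\cup I\cup I^+$.

Call $I$ *active* if $\lambda_I(x)>\Lambda^{16}u$ for some $x\in S_u(f)$, and let $N$ be the number of active intervals. Put $h_I=\Lambda^{-16}\lambda_I\chi$. Let $\mathcal M_I$ be the set of continuous functions on $D$ all of whose maximizers have $\lambda_I>0$.

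Suppose that $I$ is active and $\mathcal E_1$ holds. Then $\max(f+h_I)>\max f$, while $h_I=0$ wherever $\lambda_I=0$. Hence $f+h_I\in\mathcal M_I$.

Given $f'$, adding $h_I$ shifts $g$ by the fixed function $h_I/\tau$. By (7), its Cameron–Martin norm $\varsigma$ is at most $1/\Lambda$. The likelihood ratio is $e^{\varsigma Z-\varsigma^2/2}$, where $Z\sim N(\varsigma,1)$ under the shifted law. This ratio is at most $e$ when $Z\le\Lambda$. Therefore
$$\Pr(I\text{ active},\ \mathcal E_1)\le e\Pr(f\in\mathcal M_I)+e^{-(\Lambda-1)^2/2}.$$
Each jump of $x^*$ lies in at most three tripled intervals per generation, and there are at most $2n^3$ intervals. Summing and using (5) gives
$$\mathbb E[N\mathbf 1_{\mathcal E_1}]\le6eJK+1\le\Lambda^4.\tag{9}$$

**Step 4: approximation of the features.** Work on $\mathcal E_1\cap\mathcal E_2$. Starting from $(0,1]$, bisect intervals as long as they are active. This leaves at most $N+1$ intervals, each inactive or of generation $J$. Cut each into $\lceil\Lambda^{42}\rceil$ equal parts. Let $V$ be the span of $V'$ and the resulting step functions, so that $\dim V\le\Lambda^{O(1)}(N+1)$.

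A point $x\in S_u(f)\cap D_K$ is nonconstant on at most $K$ of the intervals left by the bisection. Each inactive one contributes at most $(\Lambda^{16}u)^2/\Lambda^{42}$ to the squared approximation error. Those of generation $J$ contribute at most $L^22^{-J}$ in total. Thus
$$\operatorname{dist}(x,V)^2\le K\Lambda^{-10}u^2+L^2n^{-3}\le(\eta u/2)^2.$$

Let $x'$ be the projection of $x$ on $V$. Its component in $V'$ has norm at most $L$. By (8), its component in $V\ominus V'$ has norm at most $\Lambda^4u^{2/5}$.

Apply (1) with center $0$ and a basis adapted to $V'\subset V$. Keep the multi-indices supported on $V$ that have degree at most $\Lambda^4$ in $V'$ and at most $2$ in $V\ominus V'$. The squared error for $\phi(x')$ is at most
$$\Pr\big(\mathrm{Poisson}(L^2)>\Lambda^4\big)+(\Lambda^8u^{4/5})^3\le e^{2\Lambda^3-\Lambda^4}+\Lambda^{24}n^{-1/100}u^2\le(\eta u/2)^2.$$
Since $\phi$ is 1-Lipschitz,
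$$\operatorname{rk}(S_u(f)\cap D_K,\eta u)\le(\Lambda^4+1)^{201}(\dim V+1)^2\le\Lambda^{O(1)}(N+1)^2.$$
Take square roots and use (9). The complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $3/\sqrt n$. ∎

## C Proof of Theorem 1 and Corollary 1

As in [3], we divide time into blocks. Within a block we compare with one fixed target, an idea related to the satisficing analysis of [22].

Let $x_t\in D$ be the point played, $x_t^*$ the maximizer of $f_t$, and $r_t=\mathbb E[f_t(x_t^*)-f_t(x_t)]$. Fix a block $\mathcal B$ of $n$ consecutive rounds ending at $t_1$, and put
$$\mathcal R=\sum_{t\in\mathcal B}r_t,\qquad f=f_{t_1},\qquad G_t=\max f-f(x_t).$$

For $t\in\mathcal B$, the correlation $\rho=(1-\omega)^{(t_1-t)/2}$ is at least $1-n^{-1/2}$, because $\omega\le n^{-3/2}$. The process $f-\rho f_t$ is centered and independent of $x_t$. Hence, for every policy,
$$\mathbb EG_t=W-\rho(W-r_t)\le r_t+\Lambda n^{-1/2}.\tag{10}$$

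We show that Algorithm 1 has $\mathcal R\le\Lambda^{O(1)}\sqrt n$. This suffices, since at most $2T/n$ blocks cover the horizon and $T/\sqrt n$ is within a factor $2$ of $\sqrt T+T\omega^{1/3}$.

**Step 1: regret and posterior deviations.** The first round of $\mathcal B$ contributes at most $2W$. For any other round, condition on the history before $t$. Let $Z(x)$ be $f_t(x)-f_{t-1}(x_{t-1})$ minus its conditional mean, and let $s_t(x)$ be its conditional standard deviation. The function $s_t$ is 1-Lipschitz and at most $\sqrt2$.

Given the history, $x_t$ has the law of $x_t^*$ and is independent of $Z$. As in [5], it follows that
$$r_t=\mathbb EZ(x_t^*),\qquad\mathbb Es_t(x_t^*)=\mathbb Es_t(x_t).$$

Rounding jump locations and values to multiples of $n^{-5}$ shows that $D_K$ has an $n^{-2}$-net $\mathcal N\subset D_K$ with $\log|\mathcal N|\le C\Lambda^3$. Thus
$$\sum_{x\in\mathcal N}\mathbb E\big(Z(x)-\Lambda^2s_t(x)\big)_+\le|\mathcal N|e^{-\Lambda^4/2}\le1/n.$$
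Replacing $x_t^*\in D_K$ by its nearest net point costs at most $C\sqrt L/n$, by (3). The event $x_t^*\notin D_K$ costs at most $C\Lambda n^{-5}$, by (5), Cauchy–Schwarz and $\mathbb E\sup Z^2\le C\Lambda^2$. We obtain
$$r_t\le\Lambda^2\,\mathbb Es_t(x_t)+C\Lambda/n.\tag{11}$$

**Step 2: a bound for every design.** Let $S\subset D$. Let $\mathcal T$ be a set of $N$ rounds of $\mathcal B$, excluding the first, such that $x_t,x_{t-1}\in S$ for $t\in\mathcal T$. We claim that
$$\sum_{t\in\mathcal T}s_t(x_t)\le C\sqrt{N\Lambda\min\{n,\operatorname{rk}(S,\varepsilon)\}}+CN\big(\varepsilon+n^{-1/4}\operatorname{diam}\phi(S)+n^{-3/4}\big).\tag{12}$$
Posterior variances depend only on the points played. We may therefore prove (12) for a deterministic design, and it then holds pathwise, even for random $S$ and $\mathcal T$.

By splitting $\mathcal T$ in two, assume that its rounds have the same parity. The differences $y_t-y_{t-1}$ then observe $\xi_t=f_t(x_t)-f_{t-1}(x_{t-1})$ with independent noise of variance $2\sigma^2$. Let $\Sigma$ be the covariance matrix of $(\xi_t)_{t\in\mathcal T}$. Conditioning on fewer observations increases variances, so the determinant identity of [21] gives
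$$\sum_{t\in\mathcal T}s_t(x_t)^2\le C\sum_{t\in\mathcal T}\log\Big(1+\frac{s_t(x_t)^2}{2\sigma^2}\Big)\le C\log\det\Big(I+\frac{\Sigma}{2\sigma^2}\Big).$$

Now decompose
$$\xi_t=\big[f(x_t)-f(x_{t-1})\big]+\big[(f_t-f)(x_t)-(f_t-f)(x_{t-1})\big]+(f_t-f_{t-1})(x_{t-1}).$$
The last two terms have variances at most $2n^{-1/2}\operatorname{diam}^2\phi(S)$ and $2n^{-3/2}$. In the first term, project $\phi(x_t)-\phi(x_{t-1})$ on a subspace attaining $\operatorname{rk}(S,\varepsilon)$. The residual has variance at most $4\varepsilon^2$.

Hence $\Sigma\preceq2\Sigma_1+2\Sigma_2$ for positive semidefinite matrices with
$$\operatorname{rank}\Sigma_1\le\min\{n,\operatorname{rk}(S,\varepsilon)\},\qquad\operatorname{tr}\Sigma_1\le2n,$$
$$\operatorname{tr}\Sigma_2\le CN\big(\varepsilon^2+n^{-1/2}\operatorname{diam}^2\phi(S)+n^{-3/2}\big).$$
The log determinant is at most $C\Lambda\operatorname{rank}\Sigma_1+C\operatorname{tr}\Sigma_2$. Cauchy–Schwarz gives (12).

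**Step 3: summing over gaps.** Each $x_t$ has the law of $x^*$. By (4) and (5), outside an event of probability $2n^{-9}$ we have $\operatorname{osc}f\le\Lambda$ and $x_t\in D_K$ throughout $\mathcal B$. The exceptional event contributes at most $1$ to $\mathbb E\sum_ts_t(x_t)$, and we work on its complement.

Let $\mathcal U=\{2^i/n:0\le i\le\lceil\log_2(n\Lambda)\rceil\}$, so that $|\mathcal U|\le2\Lambda$. Assign each round after the first to the least $u\in\mathcal U$ with $u\ge\max(G_t,G_{t-1})$. If $N_u$ rounds are assigned to $u$, then
$$\sum_uuN_u\le1+4\sum_{t\in\mathcal B}G_t.\tag{13}$$
Apply (12) at each level, with $S=S_u(f)\cap D_K$ and $\varepsilon=\eta u$. Its terms are bounded as follows.

- If $u\le n^{-1/40}$, the square root has expectation at most $\Lambda^{O(1)}\sqrt n$, by Lemma 4 and $N_u\le n$.
- If $u>n^{-1/40}$, use Lemma 2, where $e^{Cp}\le n^{1/4}$ by $(\star)$. The square root is at most
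$$\eta uN_u+\Lambda n^{1/4}(\eta u)^{-9}\le\eta uN_u+\Lambda^{28}n^{19/40}.$$
- The diameter term satisfies $N_un^{-1/4}\Delta_u\le\eta uN_u+\sqrt n\,\Delta_u^2/(\eta u)$. By (6), the last summand has mean at most $C\Lambda^5\sqrt n$.

Summing over $u$ and using (10) and (13),
$$\mathbb E\sum_ts_t(x_t)\le C\eta\mathcal R+\Lambda^{O(1)}\sqrt n.$$
With (11) and $\eta=\Lambda^{-3}$, this gives $\mathcal R\le(C/\Lambda)\mathcal R+\Lambda^{O(1)}\sqrt n$. Since $\mathcal R$ is finite and $C/\Lambda\le1/2$, Theorem 1 follows. ∎

**Proof of Corollary 1.** Let $X_j$ be the regret in the $j$th block, extending the last block to length $n$. The bound just proved gives $\mathbb EX_j\le\Lambda^{O(1)}\sqrt n$.

Put $\lambda=1/(n\Lambda)$. Since $X_j\le\sum_t\operatorname{osc}f_t$ over the block, (4) and Jensen's inequality give $\Pr(\lambda X_j>1)\le n^{-9}$ and $\mathbb Ee^{2\lambda X_j}\le C$. Using $e^y\le1+2y$ on $[0,1]$ and Cauchy–Schwarz on the remaining event,
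$$\mathbb Ee^{\lambda X_j}\le\exp\big(\lambda(2\mathbb EX_j+1)\big).$$

Group the blocks by their index modulo $q=1+\lceil2/(n\omega)\rceil$. Between successive blocks of one group, the squared temporal correlation is at most $e^{-2}<1/3$. By Nelson's hypercontractivity theorem [14], the transition operator across this gap has norm $1$ from $L^2$ to $L^4$.

Let $Y_j=e^{\lambda X_j/4}$. Let $H_j$ be the conditional mean of the product of the $Y_i$ with $i\ge j$ in the same group, given the reward function at the start of block $j$. The Markov property and Hölder's inequality give $\|H_j\|_2\le\|Y_j\|_4\|H_{j+q}\|_2$. Hence $\mathbb E\prod Y_j\le\prod\|Y_j\|_4$ within each group. Hölder's inequality across groups yields
$$\mathbb E\exp\Big(\frac\lambda{4q}\sum_jX_j\Big)\le\exp\Big(\frac\lambda{4q}\sum_j(2\mathbb EX_j+1)\Big).$$
Apply Markov's inequality and $4q/\lambda\le16\Lambda/\omega$, increasing $a$ if necessary. ∎

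## D Proof of Proposition 1 and Theorem 2

For an integer $1\le p\le d$, split the coordinates into $p$ consecutive groups, each of size at least $d/(2p)$. For $\zeta\in\{0,1\}^p$, let $x^\zeta\in D$ equal $(i-1+\zeta_i)L/p$ on group $i$. Then
$$\|x^\zeta-x^{\zeta'}\|^2\ge\frac{L^2}{2p^3}\|\zeta-\zeta'\|_1.\tag{14}$$

**Proof of Proposition 1.** Take $p=\lfloor L^{2/3}\rfloor\le d$, and draw the design points independently and uniformly from this family. For two such points, (14) gives
$$\mathbb Ek(x,x')^2\le\big((1+e^{-1/2})/2\big)^p\le e^{-p/5}.$$
Since $\min\{T,2/\omega\}\le2(2n)^{3/2}$, the hypothesis implies
$$\mathbb E\operatorname{tr}\mathbf K^2\le T+Te^{-p/5}\min\{T,2/\omega\}\le2T.$$
Fix a design with $\operatorname{tr}\mathbf K^2\le2T$, and let $\mu_i$ be the eigenvalues of $\mathbf K$. They sum to $T$, so Cauchy–Schwarz gives
$$2\gamma_T\ge\sum_i\frac{\mu_i}{\sigma^2+\mu_i}\ge\frac{T^2}{\sigma^2T+2T}.\qquad∎$$

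**Proof of Theorem 2.** Here $1\le L\le d$. Define $\psi(x)=\min(x,L-x)$ pointwise. This map is 1-Lipschitz, and $x+v\psi(x)\in D$ for $x\in D$ and $|v|\le1$. We show that the learner cannot determine the slope of the reward along this segment.

**Step 1: the segment is long.** We claim that there are absolute $r_0,c_1>0$ such that
$$\Pr\big(\|\psi(x)\|\ge r_0\text{ for all }x\in S_1(f)\big)\ge c_1.\tag{15}$$
Take $p=\lfloor L\rfloor$ in (14). The Gilbert–Varshamov bound and Sudakov's inequality give $W\ge c\sqrt L$.

Every $x$ is at distance $\|\psi(x)\|$ from the vertex $L\mathbf 1\{x>L/2\}$, and the vertices have $r$-nets of size at most $2+L^2/r^2$. Dudley's inequality and (3) give
$$\mathbb E\sup_{\|\psi(x)\|<r_0}f(x)\le C\sqrt{\log(2L)}+C\sqrt{Lr_0}.$$
Fix a sufficiently small $r_0\le1/4$. Borell–TIS then proves (15) for all $L$ above an absolute constant $L_0$.

For $1\le L\le L_0$, let $x_0\equiv L/2$. Every point with $\|\psi(x)\|<r_0$ is at distance at least $1/4$ from $x_0$. With probability at least $1/2$ we have $\operatorname{osc}f\le C$. On that event, $f+C'k(\cdot,x_0)$ has the property in (15) for a large absolute $C'$. By the Cameron–Martin formula and Cauchy–Schwarz, $f$ itself has it with probability at least $e^{-C'^2}/4$.

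**Step 2: small regret forces a concentrated design.** Fix any policy and a block $\mathcal B$, with the notation of Appendix C. We prove $\mathcal R\ge c\Lambda^{-13}\sqrt n$, so we may assume $\mathcal R\le\sqrt n$. At least $n/4$ of the last $\lfloor n/2\rfloor$ rounds then have $r_t\le8/\sqrt n$. Fix such a round $t$.

Let $Q=\sum_{u\in\mathcal U}\Delta_u^2/u$. By (4), (6), (10) and Markov's inequality, with probability at least $1-C/\Lambda$,
$$\operatorname{osc}f\le\Lambda,\qquad Q\le\Lambda^4,\qquad nG_t+\sum_{s\in\mathcal B}G_s\le\Lambda^2\sqrt n.$$
On this event $G_t\le1$, and $\|\phi(x_s)-\phi(x_t)\|^2\le Q(2G_s+2G_t+1/n)$ for $s\in\mathcal B$. Together with (15), this shows that
$$\mathcal E=\Big\{\|\psi(x_t)\|\ge r_0,\quad\sum_{s\in\mathcal B,\,s<t}\|\phi(x_s)-\phi(x_t)\|^2\le3\Lambda^6\sqrt n\Big\}$$
has probability at least $c_1/2$. The event $\mathcal E$ is determined by $x_1,\dots,x_t$.

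**Step 3: the slope stays uncertain.** Let $\Xi=\partial_vf_t(x_t+v\psi(x_t))|_{v=0}$. Given $x_t$ and the earlier history, $\Xi$ is Gaussian. For any nonzero $h$ in the space-time RKHS, Cauchy–Schwarz with respect to the posterior precision operator gives
$$\operatorname{Var}(\Xi\mid\text{history},x_t)\ge\frac{\Xi(h)^2}{\|h\|^2+\sigma^{-2}\sum_{s<t}h_s(x_s)^2},$$
where $\Xi(h)$ is the same derivative of $h_t$. On $\mathcal E$, take
$$h_s(x)=\alpha_s\,\frac{\langle x-x_t,\psi(x_t)\rangle}{\|\psi(x_t)\|}\,k(x,x_t),\qquad s\le t,$$
with the following time profile.

- If $n=T$, let $\alpha_s=(1-\omega)^{(t-s)/2}$. Then $\|h\|=1$.
- Otherwise $(2n)^{-3/2}\le\omega\le n^{-3/2}$. Let $\alpha_s=(1-3(t-s)/n)_+$, which vanishes up to and including the first round of $\mathcal B$. Then
$$\|h\|^2=\omega^{-1}\sum_{s<t}\big(\alpha_{s+1}-\sqrt{1-\omega}\,\alpha_s\big)^2\le C\sqrt n.$$

The spatial factor has norm $1$ by (2) and vanishes at $x_t$. Hence $|h_s(x_s)|\le\alpha_s\|\phi(x_s)-\phi(x_t)\|$. Also $\Xi(h)=\|\psi(x_t)\|\ge r_0$. On $\mathcal E$, the conditional variance is therefore at least $c\Lambda^{-6}n^{-1/2}$. Bounding the Gaussian density gives
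$$\Pr\big(|\Xi|\ge\Lambda^{-4}n^{-1/4}\big)\ge c_1/4.$$

**Step 4: an uncertain slope costs regret.** Consider $\Psi(x,v)=\partial_v^2f_t(x+v\psi(x))$ on $D\times[-1,1]$. Derivatives of $f_t$ of order at most three in unit directions have variance at most $15$. Since $\|\psi(x)\|\le L$, the process $\Psi$ has standard deviation at most $CL^2$, and its increments have standard deviation at most $CL^2(\|x-x'\|+L|v-v'|)$.

Dudley's inequality gives $\mathbb E\sup|\Psi|\le CL^3$. Thus $\sup|\Psi|\le\Lambda^5$ except with probability $C\Lambda^{-1/2}$. With probability at least $c_1/8$, Taylor's formula at $v=\operatorname{sign}(\Xi)\Lambda^{-9}n^{-1/4}$ now gives
$$\max f_t-f_t(x_t)\ge|v\Xi|-\tfrac12\Lambda^5v^2\ge\tfrac12\Lambda^{-13}n^{-1/2}.$$

Summing over the $n/4$ rounds gives $\mathcal R\ge c\Lambda^{-13}\sqrt n$. The horizon contains at least $T/(2n)$ disjoint blocks, so
$$\mathbb ER_T\ge c\Lambda^{-13}T/\sqrt n\ge\Lambda^{-14}\big(\sqrt T+T\omega^{1/3}\big).\qquad∎$$
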